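# Sharp Smoothness Thresholds for Monotone Maximum Likelihood Estimation in the Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how smooth the examination process must be for likelihood estimation to be efficient in the Cox model with interval-censored data. There are two separated examination times, whose marginal densities have a sum bounded away from zero. Their joint density has Hölder exponent $\alpha\le1$, the log baseline cumulative hazard has smoothness $p>1$ and a positive derivative, and its estimates are monotone and bounded. The fully semiparametric maximum likelihood estimator of the regression parameter is efficient if $\alpha>\max(1/4,\,3/2-p)$, and can fail to be root-$n$ consistent below this threshold. We find its exact worst-case rate exponent. For $\alpha<1/4$ it can fail even with an exponential baseline. Monotone splines with suitably many knots are efficient whenever $p+\alpha>3/2$. If $p+\alpha<3/2$, no monotone sieve or penalty specified without the covariates gives root-$n$ consistency throughout the model.

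*Key words:* B-splines, convergence rate, efficient estimation, greatest convex minorant, lower bound, monotonicity constraints

## 1. Introduction

An event time is interval censored when it is located only relative to a subject's examinations. The timing of those examinations is often outside the analyst's control, and it may differ between treatment groups. Its distribution factors out of the likelihood, so one might expect its regularity to matter little for likelihood inference.

The efficiency theory for the Cox model nevertheless assumes that this distribution is smooth. This is so for current status data in Huang (1996), for two examinations in Huang & Wellner (1997), and for general examination schemes in Zeng *et al.* (2016). These authors study the fully semiparametric maximum likelihood estimator (NPMLE), whose baseline cumulative hazard is a step function.

Zhang *et al.* (2010) replaced the step function by a monotone B-spline with about $n^\nu$ knots. They obtained efficiency for
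$$\frac1{2(p+1)}<\nu<\frac1{2p},\tag{1}$$
where $p$ is the smoothness of the baseline. Their condition (C5) requires the examination density to have bounded partial derivatives, and they suggested that some of their conditions could be weakened. In their theory the spline estimator and the NPMLE of the regression parameter have the same limit distribution.

In this article, we replace (C5) by a Hölder condition of order $\alpha$. Under the conditions of section 4, which keep the examinations separated and add a lower bound on their density, the worst-case rate exponent for the regression parameter is
$$\min\Big\{\frac12,\frac{p+\alpha}3,\frac{1+2\alpha}3\Big\}\ \text{ for the NPMLE},\qquad \min\Big\{\frac12,\nu(p+\alpha)\Big\}\ \text{ for splines with }\nu<\frac13 .$$
No monotone sieve or penalty specified without the covariates has an exponent above $(p+\alpha)/3$. The term $(1+2\alpha)/3$ does not improve with $p$, so splines can have a strictly better rate than the NPMLE. The cause is that the NPMLE uses only the ranks of the examination times, and on the rank scale even an exponential baseline may have only $1+\alpha$ derivatives.

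The closest results concern simpler monotone models. Söhl (2015) proved central limit theorems for the Grenander estimator integrated against Hölder functions of order above $1/2$. Dai *et al.* (2020), improving on Banerjee *et al.* (2019), showed that the worst-case pointwise bias of isotonic regression is $n^{-p/3}$, up to logarithms, for $1\le p\le2$. Our upper bound for the NPMLE follows their plan of Gaussian coupling, localization and symmetry. It must also handle a non-diagonal information operator, a rough design and cancellation between locations.

We borrow several other ideas. The product form of the sieve bias is familiar from Donald & Newey (1994). Perturbing two nuisance functions with common random signs is a device of Robins *et al.* (2009), and combining many scales in one distribution goes back to Ritov & Bickel (1990). Our use of monotonicity to force a bias is related to the bias–variance inequalities of Derumigny & Schmidt-Hieber (2023).

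Section 2 gives the likelihood and section 3 the estimators. Section 4 states the results, section 5 constructs the examples, and section 6 discusses what remains open. The proofs are in the Appendices.

## 2. Model and likelihood

Given $Z\in R^d$, the event time $T$ has cumulative hazard $\Lambda_0(t)\exp(\theta_0'Z)$ and is independent of the examination times $U<V$ in $[a,b]$. We observe $n$ independent copies of $X=(\delta,U,V,Z)$, where $\delta=1,2,3$ according as $T\le U$, $U<T\le V$ or $T>V$.

Put $\phi_0=\log\Lambda_0$ and $\tau_0=(\theta_0,\phi_0)$. For any pair $\tau=(\theta,\phi)$ write
$$\tau[X]=\big(\theta'Z+\phi(U),\ \theta'Z+\phi(V)\big)',\qquad \|\tau\|^2=|\theta|^2+\int_a^b\phi^2 .$$
The log-likelihood of one observation is $l(\tau)=\ell_\delta(\tau[X])$, where, with $F(x)=1-\exp(-e^x)$,
$$\ell_1(x,y)=\log F(x),\qquad \ell_2(x,y)=\log\{F(y)-F(x)\},\qquad \ell_3(x,y)=-e^y .$$
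Each $\ell_i$ is concave (Pratt, 1981), and $\partial_x^2\ell_1$ and $\partial_y^2\ell_3$ are strictly negative. We write $P$ for the distribution of $X$ and $\mathbb P_n$ for the empirical measure.

## 3. Monotone semiparametric maximum likelihood estimation

Fix a compact convex set $\Theta\subset R^d$ and a constant $M$. Let $\mathcal M$ be the set of non-decreasing functions from $[a,b]$ to $[-M,M]$. A *monotone likelihood estimator* is a maximizer $\hat\tau=(\hat\theta,\hat\phi)$ over $\Theta\times\mathcal M$ of
$$\mathbb M_n(\theta,\phi)=\mathbb P_nl(\theta,\phi)-\mathrm{pen}_n(\phi).$$
The penalty takes values in $[0,\infty]$. It may depend on the $(\delta_i,U_i,V_i)$ but not on the $Z_i$. We assume that the maximum is finite and measurably attained, both with $\theta$ free and with $\theta$ fixed. This definition covers monotone sieves, knots at sample quantiles, roughness penalties, and the choice among sieves by AIC or BIC.

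The *NPMLE* has zero penalty. We take its $\hat\phi$ to be a right-continuous step function with jumps only at examination times.

The *spline estimator* maximizes the likelihood over $\phi=\sum_j\beta_jB_j$ with non-decreasing coefficients in $[-M,M]$. Here the $B_j$ are B-splines of a fixed order $m\ge p$, with $K\asymp n^\nu$ non-random simple interior knots whose spacings are all of order $1/K$, and $\nu>0$. For $\nu<1/3$ our proof shows that the bound $M$ is inactive with probability tending to one. The estimator then coincides with that of Zhang *et al.* (2010).

## 4. Asymptotic properties

Let $C^s$ be the Hölder class of order $s$, with $C^1$ understood as the Lipschitz functions. For $p>1$ and $0<\alpha\le1$, let $\mathcal P(p,\alpha)$ consist of the distributions satisfying the following conditions.

- (A1) $Z$ is bounded, $E\{\mathrm{var}(Z\mid U)\}$ is non-singular, and $\theta_0$ is interior to $\Theta$.
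- (A2) $\phi_0\in C^p[a,b]$, its derivative is positive, and $\|\phi_0\|_\infty<M$.
- (A3) For some $\eta>0$, the density $g(u,v\mid z)$ of $(U,V)$ given $Z=z$ vanishes outside the triangle $a\le u\le v-\eta\le b-\eta$. Its $C^\alpha$ norm on the triangle is bounded uniformly in $z$.
- (A4) The sum of the marginal densities of $U$ and $V$ is bounded away from zero on $[a,b]$.

Condition (C5) of Zhang *et al.* (2010) corresponds to $\alpha=1$. They do not assume (A4).

For the lower bounds take $d=1$, $\Theta=[-1,1]$, $[a,b]=[1,5]$ and any $M>\log5$. We say that $\hat\theta$ *misses the exponent $r$ at $P$* if
$$\limsup_{n\to\infty}P(|\hat\theta-\theta_0|>n^{-r})=1 .$$

**Theorem 1**

*Let $r<1/2$.*

*(a) If $r>(p+\alpha)/3$, every monotone likelihood estimator misses $r$ at some $P\in\mathcal P(p,\alpha)$.*

*(b) If $r>(1+2\alpha)/3$, the NPMLE misses $r$ at some $P\in\mathcal P(p,\alpha)$ with $\Lambda_0(t)=t$. So does the spline estimator if $\nu>(1+4\alpha)/3$.*

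*(c) If $r>\nu(p+\alpha)$, the spline estimator misses $r$ at some $P\in\mathcal P(p,\alpha)$.*

Each $P$ in theorem 1 is a single distribution that does not change with $n$.

For the upper bounds, let $\dot l(\tau)\gamma=\nabla\ell_\delta(\tau[X])'\gamma[X]$ be the score in the direction $\gamma\in R^d\times L_2[a,b]$. We abbreviate $\dot l(\tau)(0,f)$ to $\dot l(\tau)f$, and put
$$\langle\gamma_1,\gamma_2\rangle=P\{\dot l(\tau_0)\gamma_1\cdot\dot l(\tau_0)\gamma_2\}.$$
For the $i$th unit vector $e_i$, choose $\xi_i$ so that $\gamma_i^*=(e_i,-\xi_i)$ is orthogonal to $\{0\}\times L_2$. Then $\xi=(\xi_i)$ is the least favourable direction, $l^*=(\dot l(\tau_0)\gamma_i^*)$ is the efficient score, and $I=Pl^*l^{*\prime}$ is the efficient information. By lemma 2 these exist and $I$ is non-singular.

**Theorem 2**

*At every $P\in\mathcal P(p,\alpha)$,*
$$\hat\theta-\theta_0=I^{-1}\mathbb P_nl^*+o_p(n^{-1/2})+O_p(b_n)$$
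*in each of the following cases:*

*(a) the NPMLE, with $b_n=n^{\epsilon-\min(p+\alpha,\,1+2\alpha)/3}$ for any $\epsilon>0$;*

*(b) the spline estimator with $\nu<1/3$, with $b_n=n^{-\nu(p+\alpha)}$;*

*(c) the spline estimator with $\nu\ge1/3$, provided that $\alpha>1/2$, with $b_n=0$.*

When $b_n=o(n^{-1/2})$ the estimator is efficient, and $n^{1/2}(\hat\theta-\theta_0)\to N(0,I^{-1})$ in distribution. Table 1 lists the thresholds that follow from the two theorems.

Table 1. *Thresholds for efficiency under (A1)–(A4)*

| Estimator | Class | Efficient throughout the class | Not root-$n$ consistent at some member |
|---|---|---|---|
| NPMLE | $\mathcal P(p,\alpha)$ | $\alpha>\max(1/4,\,3/2-p)$ | $\alpha<\max(1/4,\,3/2-p)$ |
| Best monotone likelihood estimator | $\mathcal P(p,\alpha)$ | $p+\alpha>3/2$ | $p+\alpha<3/2$ |
| Spline | $\mathcal P(p,\alpha)$, $\alpha>1/2$ | $\nu>1/\{2(p+\alpha)\}$ | $\nu<1/\{2(p+\alpha)\}$ |
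| Spline | $\bigcup_{\alpha>0}\mathcal P(p,\alpha)$ | $1/(2p)\le\nu<1/3$ | $\nu<1/(2p)$ or $\nu>1/3$ |

The third row, with $\alpha=1$, shows that the lower limit in (1) is sharp and that the upper limit can be removed. The fourth row shows that the exponents suitable for every Hölder examination density begin exactly where (1) ends. At the exponential examples of theorem 1(b), where the NPMLE is not root-$n$ consistent, cubic splines with $1/8\le\nu<1/3$ are efficient.

## 5. Construction of the examples

Let $(U,V)$ have density $\bar g(u,v)\propto\{v-1-\max(u,2)\}_+$ on $[1,5]^2$. It is Lipschitz, satisfies (A4), and gives $V-U\ge1$ and $V\ge3$. For $u\in[1,2]$ it does not depend on $u$.

Fix $q>1$ and an integer $N_0\ge1$. Let $w\ne0$ be an infinitely differentiable function supported in $(0,1)$ and orthogonal to polynomials of degree below $N_0$. For each large $k$ choose a number of order $2^k/k^2$ of intervals $[x_{kj},x_{kj}+2^{-k})$ in $[1,2]$. Since $\sum k^{-2}<\infty$, all these intervals can be taken disjoint. Put $w_{kj}(x)=w\{2^k(x-x_{kj})\}$.

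For $\sigma_{kj}\in\{-1,1\}$ and $\rho_k,\rho_{kj}\in[-1,1]$ define
$$H(x)=x+\sum_{k,j}2^{-kq}\sigma_{kj}w_{kj}(x),\qquad \zeta(x)=\sum_{k,j}2^{-k\alpha}(\rho_k\sigma_{kj}+\rho_{kj})w_{kj}(x).$$
The supports are disjoint, so $H\in C^q$ and $\zeta\in C^\alpha$. After multiplying $w$ by a small constant, $1/2\le H'\le3/2$ and $|\zeta|\le1/2$. The map $H$ is the identity outside $[1,2]$.

### 5.1. Design I: a rough baseline

Let $Z=\pm1$ with $E(Z\mid U,V)=\zeta(U)$. Let $T$ be independent of $(U,V,Z)$ with cumulative hazard $H$. Then $\theta_0=0$, both values of $Z$ have probability $1/2$, and $g(u,v\mid z)=\bar g(u,v)\{1+z\zeta(u)\}$. This distribution belongs to $\mathcal P(q,\alpha)$.

### 5.2. Design II: an exponential baseline

Take $q=1+\alpha$ in design I and apply $H$ to $T$, $U$ and $V$. The event time becomes standard exponential, and the examination density becomes
$$\bar g(u,v)\,(H^{-1})'(u)\,[1+z\zeta\{H^{-1}(u)\}].$$
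This density is in $C^\alpha$, so the distribution belongs to $\mathcal P(p,\alpha)$ for every $p$. The transformation preserves $\delta$, $Z$ and the ranks of all examination times.

## 6. Concluding remarks

Under (A1)–(A4), the spline method has a statistical advantage over the NPMLE in addition to its computational one. When $p>3/2$ and the number of knots is chosen as in the last row of Table 1, it is efficient for every Hölder examination density. The NPMLE can fail below a quarter of a derivative, however smooth the baseline is.

We have not settled the cases of equality left out of Table 1, nor found the exact spline rate when $\nu\ge1/3$ and $\alpha\le1/2$. Theorem 1 concerns monotone likelihood estimators, and does not exclude root-$n$ estimation by other methods.

## Appendices

### Appendix A: Proofs

The proofs use five lemmas, which are established independently in appendix B. We put $h=n^{-1/3}$, let $c$ and $C$ be generic positive constants, and abbreviate van der Vaart & Wellner (1996) to VW. We write $Y_n\prec y_n$, or $Y_n=O_\prec(y_n)$, if $\sup|Y_n|/y_n=O_p(n^\epsilon)$ for every $\epsilon>0$. The supremum is over any points, intervals or indices that appear.

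We use the following standard facts about splines (Schumaker, 1981).

- $\|\sum\beta_jB_j\|_\infty\asymp\max|\beta_j|$ and $\|\sum\beta_jB_j\|_2^2\asymp K^{-1}\sum\beta_j^2$.
- A function in $C^s$, $s\le m$, is uniformly within $O(K^{-s})$ of a spline.
- The knot averages (Greville abscissae) $t_j$ have spacings of order $1/K$, and $\|\sum\phi_0(t_j)B_j-\phi_0\|_\infty=O(K^{-\min(p,2)})$.

***Proof of theorem 1.*** Give all the $\sigma$s and $\rho$s of section 5 independent uniform distributions. It suffices to show that $|\hat\theta|>n^{-r}$ with joint probability tending to one along a sequence of sample sizes. Fatou's lemma then yields a fixed distribution at which $r$ is missed.

*Step 1: reduction to a score.* Let $\psi(t)=t/(e^t-1)$, which is smooth and strictly decreasing on $R$. The derivative of $l$ in $\theta$ is $Z\ell_\delta^+(\tau[X])$, where
$$\ell_1^+=\psi(e^x),\qquad \ell_2^+=\psi(e^y-e^x)-e^x,\qquad \ell_3^+=-e^y .$$
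These functions are smooth on $R^2$. Thus the first two $\theta$-derivatives of $\mathbb M_n$ are uniformly bounded wherever it is finite. Moreover,
$$\ell_1^+-\ell_2^+=\psi(-e^x)-\psi(e^y-e^x)\in[c,C]\quad\text{on }[-M,M]^2.\tag{2}$$

Let $\check\phi$ maximize $\mathbb M_n(0,\cdot)$, and put $S=\partial_\theta\mathbb M_n(0,\check\phi)$. For small $c$,
$$\mathbb M_n(\hat\theta,\hat\phi)\ge\mathbb M_n(cS,\check\phi)\ge\mathbb M_n(0,\check\phi)+cS^2/2\ge\mathbb M_n(0,\hat\phi)+cS^2/2 .$$
If $|\hat\theta|<1$, the $\theta$-derivative vanishes at $\hat\tau$, so $\mathbb M_n(\hat\theta,\hat\phi)-\mathbb M_n(0,\hat\phi)\le C\hat\theta^2$. If $|\hat\theta|=1$, we use the boundedness of $S$. In both cases
$$|\hat\theta|\ge c|S|.\tag{3}$$

*Step 2: a sufficient condition.* Work in the coordinates of design I, and let $\mathcal D=(\delta_i,U_i,V_i)_{i\le n}$. Put $f=\check\phi$ when the estimator is computed from design I, and $f=\check\phi\circ H$ when it is computed from design II. The fit at $\theta=0$ does not use the covariates. Hence $f$ is a function of $(\sigma,\mathcal D)$, and this pair is independent of the $\rho$s. By lemma 1,
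$$S=\sum_{k,j}2^{-k\alpha}(\rho_k\sigma_{kj}+\rho_{kj})\omega_{kj}+O_\prec(n^{-1/2}),\qquad \omega_{kj}=P\big[w_{kj}(U)\,\ell^+_\delta\{f(U),f(V)\}\big].\tag{4}$$
The $\omega_{kj}$ are also functions of $(\sigma,\mathcal D)$.

We shall choose a level $k$, depending on $n$, such that $2^{-k(q+\alpha)}\asymp n^{-r'}$ with $r'<r$. We shall then show that, with probability tending to one,
$$\mathcal N(\omega):=\Big|\sum_j\sigma_{kj}\omega_{kj}\Big|+k\Big(\sum_j\omega_{kj}^2\Big)^{1/2}\ge c\,2^{-kq}k^{-2}.\tag{5}$$
To see that this suffices, condition on $\sigma$, $\mathcal D$ and the $\rho$s of the other levels. The sum in (4) is then an affine function of independent uniform variables. Its density is log-concave, and under (5) its standard deviation is at least $c2^{-k(q+\alpha)}k^{-3}$. A log-concave density is bounded by the reciprocal of its standard deviation. So the sum exceeds $2^{-k(q+\alpha)}k^{-4}$ in absolute value with probability tending to one. Since $r'<r<1/2$, the conclusion follows from (3).

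Drop the index $k$ and write $\omega_j=\bar\omega_j+\tilde\omega_j$, where $\bar\omega_j$ is the expectation in (4) for the same $f$ but a standard exponential $T$. Then
$$\tilde\omega_j=\iint w_j(u)\{e^{-u}-e^{-H(u)}\}(\ell_1^+-\ell_2^+)\,\bar g\,du\,dv .$$
By (2), $\sigma_j\tilde\omega_j\asymp2^{-k(q+1)}$. Therefore
$$\sum_j\sigma_j\tilde\omega_j\ge c\,2^{-kq}k^{-2},\qquad \|\tilde\omega\|_2\le C2^{-kq-k/2}.\tag{6}$$
Integrating out $v$ gives
$$\bar\omega_j=\int w_j(u)\Psi\{u,f(u)\}\,du,\tag{7}$$
where $\Psi$ is smooth on $[1,2]\times[-M,M]$, with derivative bounds that do not depend on $f$. Since $f$ is monotone and $\int w_j=0$,
$$\sum_j|\bar\omega_j|\le C2^{-k}.\tag{8}$$

*Step 3: part (a).* Use design I with $q=p$ and $2^k\asymp n^{1/3+\epsilon}$, where $\epsilon>0$ is small enough that $(q+\alpha)(1/3+\epsilon)<r$. Here $f$, and hence $\bar\omega$, is a function of $\mathcal D$ alone.

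Each observation in $\mathcal D$ involves at most one sign, so the signs are independent given $\mathcal D$. Also $E(\sigma_j\mid\mathcal D)=\tanh(L_j/2)$, where $L_j$ is the log-likelihood ratio of $\sigma_j=1$ to $\sigma_j=-1$. Given $\sigma$, the variable $L_j$ is a sum of $n$ independent terms. Each term is bounded by $C2^{-kq}$ and has mean and variance $O(2^{-k(2q+1)})$. Bernstein's inequality gives $L_j\prec(n2^{-k(2q+1)})^{1/2}$. By (8),
$$E\Big(\sum_j\sigma_j\bar\omega_j\Bigm|\mathcal D\Big)\prec2^{-kq}(n2^{-3k})^{1/2}\asymp2^{-kq}n^{-3\epsilon/2}.$$
The conditional variance is at most $\|\bar\omega\|_2^2$. By Chebyshev's inequality and (6), with probability tending to one,
$$\Big|\sum_j\sigma_j\bar\omega_j\Big|\le k\|\omega\|_2+o(2^{-kq}k^{-2}).$$
Together with the first inequality in (6), this proves (5).

*Step 4: part (b).* Use design II, with $q=1+\alpha$ and $k$ as in step 3. Note that $\alpha<1/4$. If $f$ is the NPMLE at $\theta=0$ computed from $\mathcal D$, then $f\circ H^{-1}$ is the corresponding NPMLE for design II. Step 3 therefore proves (5) for the NPMLE without change.

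For the spline estimator, let $f_K$ and $\omega^K$ be the analogues of $f$ and $\omega$. Lemma 5 holds for each $(\sigma,\rho)$, and hence under the mixture by dominated convergence. It gives
$$\mathcal N(\omega^K-\omega)\le Ck\|f_K-f\|_1\prec n^{-(1+\nu)/4}+n^{-5/12}.$$
Both $(1+\nu)/4$ and $5/12$ exceed $(1+\alpha)/3$. For small $\epsilon$ the left side is thus $o_p(2^{-kq}k^{-2})$, and (5) holds for $\omega^K$.

*Step 5: part (c).* Use design I with $q=p$, and take $\epsilon>0$ with $(\nu+\epsilon)(p+\alpha)<r$. Consider sample sizes $n_k$ with $n_k^{\nu+\epsilon}\asymp2^k$. At size $n_k$ there are $o(2^k/k^2)$ knots, so the intervals of level $k$ can be chosen to avoid them. On each such interval $f$ is a polynomial with $|f^{(i)}|\le CK^i$. Taylor expansion in (7) and the vanishing moments of $w$ give
$$\sum_j|\bar\omega_j|\le C(K2^{-k})^{N_0}\le Cn_k^{-\epsilon N_0}.$$
For large $N_0$ this is $o(2^{-kq}k^{-2})$, and (5) follows from (6). ∎

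***Proof of theorem 2(a).*** We may replace $\alpha$ by $\min(\alpha,1/2)$, since at $\alpha=1/2$ the assertion is already efficiency. Put $\kappa=\min(\alpha,p-1,1/4)$. Let $\xi$ now denote one component of the least favourable direction, and let $\Delta$, $R$ and $\lambda$ be as in lemma 4. We prove that
$$Q:=\mathbb P_n\dot l(\hat\tau)\xi=\int\xi\,dR\prec h^{1+\alpha+\kappa}.\tag{9}$$
If $\min(\alpha,p-1)>1/4$, this gives $Q=o_p(n^{-1/2})$. Otherwise $1+\alpha+\kappa=\min(p+\alpha,1+2\alpha)$. In either case lemma 3 completes the proof.

Change time to $s=\int_a^tA$, with $A$ from lemma 2, and keep the same symbols for all functions. On this scale $\xi\in C^\alpha$, and $\phi_0'$ is positive and in $C^\kappa$. Divide the time interval into $N\asymp1/h$ equal cells $[s_j,s_{j+1})$, where $N$ is a power of two. Put
$$f_j=\{\xi-\xi(s_j)\}1_{[s_j,s_{j+1})},\qquad d_j=\xi(s_j)-\xi(s_{j-1}),\qquad \bar R=R-\lambda,$$
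with $d_0=0$. Both $f_j$ and $d_j$ are $O(h^\alpha)$. By lemma 4, $\bar R\prec h^2$, so summation by parts gives
$$Q=\sum_j\Big\{\int f_j\,dR-d_j\bar R(s_j)\Big\}+O_\prec(h^2).\tag{10}$$
By lemmas 1, 2(iii) and 4(i), each summand is $O_\prec(h^{2+\alpha})$.

Let $L=n^\epsilon$ and $J_j=[s_j-Lh,s_j+Lh]$. As $\epsilon$ is arbitrarily small, we let $\prec$ absorb fixed powers of $L$ from now on. Discard the $O(L)$ indices for which $J_j$ meets the first or last cell.

*Step 1: linearization.* Put $W(s)=\mathbb P_n\dot l(\tau_0)1_{[0,s)}$. Let $f$ be $h^{-\alpha}f_j$ or the indicator of a subinterval of $J_j$. We first show that
$$(\mathbb P_n-P)\{\dot l(\hat\tau)-\dot l(\tau_0)\}f\prec h^{5/2}.\tag{11}$$
Consider the part containing $f(U)$; the part containing $f(V)$ is symmetric. Split it according to the cell that contains $V$. Each resulting rectangle has probability $O(Lh^2)$.

By the mean value theorem, the difference of gradients is a linear combination of $(\hat\theta-\theta_0)'Z$, $\Delta(U)$ and $\Delta(V)$, with coefficients in a small class in the sense of lemma 1. On $J_j$, and on every cell except the first and last, $\Delta$ has supremum and total variation $O_\prec(h)$, by lemma 4(i) and monotonicity. Lemma 1 therefore bounds the contribution of each such rectangle by $O_\prec(h\cdot hn^{-1/2})=O_\prec(h^{7/2})$. The two extreme cells contribute $O_\prec(h^{5/2})$. Summing over cells gives (11).

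Put $c_j=\phi_0'(s_j)$ and $y_j=\{\phi_0-\mathcal E(\hat\tau-\tau_0)\}(s_j)$. The $C^\alpha$ norm of $\mathcal E(\hat\tau-\tau_0)$ is $O_p(h)$. So (11) and lemma 2(iii) give
$$\int f\,dR=\int f\,dW-\int f\,\{\hat\phi-y_j-c_j(s-s_j)-\varrho_j\}\,ds+O_\prec(h^{5/2}),\tag{12}$$
where $\varrho_j$ does not depend on $f$ and $\varrho_j\prec h^{1+\kappa}$ on $J_j$.

*Step 2: Gaussian approximation.* Cover the time interval by finitely many overlapping intervals, each of length below $\eta$ on the original scale. Assign each $J_j$ to one that contains it, and treat these intervals separately. A subject has at most one examination in such an interval. Given all the $(U_i,V_i,Z_i)$, the jumps of $nW$ there are thus independent, centred and bounded.

Sakhanenko (1985) showed that independent centred variables $Y_i$ can be coupled with independent centred normal variables $Y_i^*$ of the same variances so that
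$$E\max_k\Big|\sum_{i\le k}(Y_i-Y_i^*)\Big|^6\le C\sum_iE|Y_i|^6 .$$
Apply this conditionally. Up to an additive constant, and uniformly on the interval,
$$W(s)=n^{-1/2}\mathbb B\{\varsigma(s)\}+O_p(n^{-5/6}).$$
Here $\mathbb B$ is a two-sided Brownian motion independent of the $(U_i,V_i,Z_i)$, and $n\varsigma(s)$ is the accumulated conditional variance.

By lemmas 1 and 2(ii), for any $s$ and $\tilde s$ in the interval,
$$\varsigma(s)-\varsigma(\tilde s)-(s-\tilde s)\prec(|s-\tilde s|/n)^{1/2}+n^{-1}.\tag{13}$$
On $J_j$ this error is $O_\prec(h^2)$. Put $\mathbb B_j(x)=\mathbb B\{\varsigma(s_j)+x\}-\mathbb B\{\varsigma(s_j)\}$. The Brownian modulus of continuity gives
$$W(s)-W(s_j)=n^{-1/2}\mathbb B_j(s-s_j)+O_\prec(h^{5/2}),\qquad s\in J_j.\tag{14}$$

*Step 3: convex minorants.* On $J_j$ put
$$G(s)=-\bar R(s_j)+\int_{s_j}^s(\hat\phi-y_j),\qquad Y_j(s)=n^{-1/2}\mathbb B_j(s-s_j)+\tfrac12c_j(s-s_j)^2 .$$
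By (12) and (14),
$$G(s)+\bar R(s)=Y_j(s)+\int_{s_j}^s\varrho_j+O_\prec(h^{5/2}).$$
The function $G$ is convex, and affine between the jumps of $\hat\phi$. Also $\bar R\ge0$, with equality at those jumps. So $G$ equals the greatest convex minorant of $G+\bar R$ on $J_j$ between the first and last jumps in $J_j$. By lemma 4(iii), with probability tending to one this range contains $[s_{j-1},s_{j+2}]$ for every $j$.

Let $G_j$ and $\tilde G_j$ be the greatest convex minorants on $J_j$ of $Y_j$ and $Y_j+\int_{s_j}^{\cdot}\varrho_j$. Taking minorants is a contraction in the supremum norm. Hence $G_j-\tilde G_j\prec h^{2+\kappa}$, and $G-\tilde G_j\prec h^{5/2}$ on $[s_{j-1},s_{j+2}]$. The max–min formula for the slope of a minorant gives $|G_j'-\tilde G_j'|\le\sup|\varrho_j|$ almost everywhere.

On $[s_{j-1},s_{j+2}]$ we have $G'\prec h$. Convexity then gives $\tilde G_j'\prec h$ on the middle cell. Both slopes are monotone, so integration by parts yields
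$$\int_{s_j}^{s_{j+1}}(G'-\tilde G_j')^2\prec h^{5/2}\cdot h.$$
By the Cauchy–Schwarz inequality and $\kappa\le1/4$, we conclude that
$$\bar R(s_j)+G_j(s_j)\prec h^{2+\kappa},\qquad \int_{s_j}^{s_{j+1}}|\hat\phi-y_j-G_j'|\prec h^{2+\kappa}.$$
A variance calculation gives $\sum_j\int f_j\,dW=O_p(h^\alpha n^{-1/2})$. Substituting in (10) and (12),
$$Q=\sum_jQ_j+O_\prec(h^{1+\alpha+\kappa}),\qquad Q_j=d_jG_j(s_j)-\int f_j\{G_j'-c_j(s-s_j)\}\,ds.\tag{15}$$

*Step 4: cancellation.* Continue to condition on the $(U_i,V_i,Z_i)$. By Brownian scaling, $h^{-2}G_j(s_j+hx)$ is the minorant on $[-L,L]$ of $B(x)+c_jx^2/2$, for a standard two-sided Brownian motion $B$. Let $\Gamma$ be the minorant of the same function on $R$.

The variable $\Xi=\sup_x\{|B(x)|-c_jx^2/100\}$ has all moments bounded uniformly in $j$. On a bounded interval, both minorants and their slopes are at most $C(1+\Xi)$ in absolute value. If $\Xi\le L$ and $n$ is large, the minimizers of $B(x)+c_j(x\mp L/2)^2/2$ lie within $L/4$ of $\pm L/2$. They are contact points of $\Gamma$, so the two minorants agree on $[-L/4,L/4]$. Since $P(\Xi>L)$ decays faster than any power of $n$, we may compute $EQ_j$ using $\Gamma$, with error $O(n^{-2})$.

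Translation and reflection of $B$ show that $\Gamma'(x)-c_jx$ is stationary with mean zero (cf. Groeneboom, 1989). Scaling shows that $E\Gamma(0)=\mu c_j^{-1/3}$ for a universal constant $\mu$. Thus
$$EQ_j=\mu h^2c_j^{-1/3}d_j+O(n^{-2}),\qquad EQ_j^2\le Ch^{4+2\alpha}.$$
By (13), with probability tending to one, terms whose indices differ by more than $CL$ use disjoint increments of $\mathbb B$. It follows that $\sum_j(Q_j-EQ_j)\prec h^{3/2+\alpha}$.

It remains to sum the means, for which we use the argument of Young (1936). Let
$$S_N=\sum_{j=1}^N\phi_0'(s_j)^{-1/3}\{\xi(s_j)-\xi(s_{j-1})\}.$$
Halving every cell changes this sum by at most $CN^{1-\alpha-\kappa}$. As $\alpha+\kappa<1$, summing over dyadic refinements gives $S_N=O(N^{1-\alpha-\kappa})$. The discarded indices change it by $O(Lh^\alpha)$. Hence $\sum_jEQ_j\prec h^{1+\alpha+\kappa}$, and (9) follows from (15). ∎

***Proof of theorem 2(b).*** Let $\mathcal S$ be the linear spline space and $\mathcal G=R^d\times\mathcal S$. Put $\varepsilon_n=K^{-p}+(K/n)^{1/2}$. Since $p>1$ and $\nu<1/3$, we have $K\varepsilon_n=O(n^{-c})$. Choose $\phi_n\in\mathcal S$ with $\|\phi_n-\phi_0\|_\infty=O(K^{-p})$, and put $\tau_n=(\theta_0,\phi_n)$.

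The elements $(e_i,0)$ and $(0,K^{1/2}B_j)$ form a uniformly stable basis $(\gamma_i)$ of $\mathcal G$, with $\sum_i|\gamma_i[X]|^2\le CK$. Let $\ddot l$ denote the second derivative of $l$. Second moments in this basis give the following bounds for forms on $\mathcal G$.

- The norm of $\mathbb P_n\dot l(\tau_0)$ is $O_p\{(K/n)^{1/2}\}$.
- The norm of $(\mathbb P_n-P)\ddot l(\tau_0)(\tau_n-\tau_0,\cdot)$ is $O_p\{K^{-p}(K/n)^{1/2}\}$.
- The quadratic forms $(\mathbb P_n-P)\ddot l(\tau_0)$ and $(\mathbb P_n-P)|\gamma[X]|^2$ have norms $O_p(Kn^{-1/2})$.

Define $\tilde\tau=(\tilde\theta,\tilde\phi)\in\mathcal G$ by
$$\langle\tilde\tau-\tau_0,\gamma\rangle=\mathbb P_n\dot l(\tau_0)\gamma\quad\text{for all }\gamma\in\mathcal G.\tag{16}$$
Then $\|\tilde\tau-\tau_0\|=O_p(\varepsilon_n)$. Taking $\gamma=(0,B_j)$ and using lemmas 1 and 2(ii), we get $K\int B_jA(\tilde\phi-\phi_n)\prec\varepsilon_n$. The matrix $(K\int B_iB_jA)$ has bounded bandwidth and eigenvalues in $[c,C]$. The entries of its inverse therefore decay geometrically away from the diagonal, uniformly in $n$ (Demko *et al.*, 1984). Hence $\|\tilde\phi-\phi_0\|_\infty\prec\varepsilon_n$.

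Since $P\ddot l(\tau_0)=-\langle\cdot,\cdot\rangle$, Taylor expansion and (16) show that the gradient of $\mathbb P_nl$ on $\mathcal G$ at $\tilde\tau$ has norm $O_\prec(\bar\varepsilon_n)$, where
$$\bar\varepsilon_n=\varepsilon_n^2+K\varepsilon_nn^{-1/2}.$$
Note that $K^{1/2}\bar\varepsilon_n=o(\varepsilon_n)$. For small $\epsilon$, every point of the ball of radius $n^\epsilon\bar\varepsilon_n$ about $\tilde\tau$ is therefore uniformly within $o_p(1/K)$ of $\tau_0$. On this ball the Hessian is at most $-c$ with probability tending to one, so the ball contains a strict local maximum in its interior.

The spline coefficients of this maximum are $\phi_0(t_j)+o_p(1/K)$, uniformly in $j$. They are thus strictly increasing and inside $(-M,M)$. By concavity the local maximum is $\hat\tau$, with or without the bound $M$. Since $p>\alpha$,
$$\hat\theta-\tilde\theta=o_p(K^{-p-\alpha}+n^{-1/2}).$$

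Finally, let $\gamma_{n,i}=(e_i,-\xi_{n,i})\in\mathcal G$ be orthogonal to $\{0\}\times\mathcal S$. Then $(0,\xi_{n,i})$ is the projection of $(0,\xi_i)$ on that space, so $\|\gamma_{n,i}-\gamma_i^*\|=O(K^{-\alpha})$. Insert $\gamma_{n,i}$ in (16). The right side is $\mathbb P_nl_i^*+o_p(n^{-1/2})$. By orthogonality, the left side is
$$\langle(\tilde\theta-\theta_0,0),\gamma_{n,i}\rangle+\langle\tau_n-\tau_0,\gamma_{n,i}-\gamma_i^*\rangle=\big[\{I+o(1)\}(\tilde\theta-\theta_0)\big]_i+O(K^{-p-\alpha}).$$
This proves the expansion. ∎

***Proof of theorem 2(c).*** We adapt the device of Huang (1996) of moving the estimate along a function of itself. For a component $\xi$ of the least favourable direction, choose $\chi\in C^\alpha[-M,M]$ with $\chi\circ\phi_0=\xi$ and $\chi(\pm M)=0$. Put $\hat\xi=\sum_j\chi(\hat\beta_j)B_j$. Small moves in either direction along $\hat\xi$ preserve all the constraints, so $\mathbb P_n\dot l(\hat\tau)\hat\xi=0$.

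Jensen's inequality, stability of the basis and lemma 3 give
$$\|\hat\xi-\xi\|_2^2\le C\Big[\int\sum_jB_j(t)\{\hat\beta_j-\phi_0(t)\}^2dt\Big]^\alpha=O_p(h^{2\alpha}).$$
By lemma 2(iii), $P\dot l(\hat\tau)(\xi-\hat\xi)=O_p(h^{1+\alpha})=o_p(n^{-1/2})$.

Each sum $\sum_{j\ge i}B_j$ is non-decreasing, so the probability vectors $(B_j(t))_j$ increase stochastically with $t$. A monotone coupling and Jensen's inequality give
$$|\hat\xi(t)-\hat\xi(\tilde t)|\le C|\hat\phi(t)-\hat\phi(\tilde t)|^\alpha.$$
Thus $\hat\xi$ is the composition of a member of a fixed $C^\alpha$ ball with a member of $\mathcal M$. These compositions have uniform $L_2$ entropy $O(\epsilon^{-1/\alpha})$ (VW, theorems 2.7.1 and 2.7.5). As $\alpha>1/2$, the corresponding scores form a Donsker class, and $(\mathbb P_n-P)\dot l(\hat\tau)(\xi-\hat\xi)=o_p(n^{-1/2})$. Hence $\mathbb P_n\dot l(\hat\tau)\xi=o_p(n^{-1/2})$, and lemma 3 applies. ∎

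### Appendix B: General lemmas

Throughout, $P\in\mathcal P(p,\alpha)$. Call a class of functions *small* if it is uniformly bounded and its $L_2$ entropy at radius $\epsilon$ is at most $C/\epsilon$ under every probability measure. Bounded sets in the space of functions of bounded variation of $U$ or $V$ are small (VW, theorem 2.7.5). So are bounded sets of linear functions of $Z$. Sums, products and Lipschitz transformations preserve smallness.

**Lemma 1**

*Let $\mathcal F$ be small, and let $w$ range over at most $n^C$ non-random functions bounded by a constant. Then, uniformly in $P$,*
$$\sup_{f\in\mathcal F}|(\mathbb P_n-P)wf|\prec(Pw^2/n)^{1/2}+n^{-1}.$$

*Proof.* The class $w\mathcal F$ has a bounded uniform entropy integral relative to the envelope $C|w|$. By VW, theorem 2.14.1, the $L_k$ norm of the supremum is at most $C_kn^{-1/2}$ times that of $(\mathbb P_nw^2)^{1/2}$. By Rosenthal's inequality the latter is at most $C_k(Pw^2+1/n)^{1/2}$. Apply Markov's inequality with large $k$ and a union bound. ∎

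Indicators of arbitrary time intervals are handled by including them in $\mathcal F$ and taking $w$ to indicate an enclosing interval on a grid of mesh $1/n$.

Fix $c_0>0$ below $\inf_t\{\phi_0(t+2\eta/3)-\phi_0(t+\eta/3)\}$. Let $\mathcal T$ be the convex set of $\tau\in\Theta\times\mathcal M$ with $\phi(t+\eta)-\phi(t)\ge c_0$ for $a\le t\le b-\eta$. On $\mathcal T$, the derivatives of $\ell_\delta$ of each order are bounded.

**Lemma 2**

*(i) $\langle\gamma,\gamma\rangle\asymp\|\gamma\|^2$.*

*(ii) There are a positive function $A\in C^\alpha[a,b]$ and a bounded linear map $\mathcal E:R^d\times L_2\to C^{\min(\alpha,1/2)}$ such that, for $\gamma=(\vartheta,f)$,*
$$\langle\gamma,(0,f_1)\rangle=\int f_1A\,(f+\mathcal E\gamma).$$
*For intervals $J$ shorter than $\eta$, $P\{\dot l(\tau_0)1_J\}^2=\int_JA$. Moreover, $\xi\in C^\alpha$.*

*(iii) For $\tau\in\mathcal T$ and $\Delta=\phi-\phi_0$, we have $P\dot l(\tau)f=-\int f\mu_\tau$, where, pointwise,*
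$$\mu_\tau=A\{\Delta+\mathcal E(\tau-\tau_0)\}+O(\Delta^2+\|\tau-\tau_0\|^2).$$
*Also $\mu_\tau=A_\tau\Delta+O(\|\tau-\tau_0\|)$ for a function $A_\tau$ with values in $[c,C]$.*

*Proof.* Let $\Sigma(U,V,Z)$ be the conditional covariance matrix of $\nabla\ell_\delta(\tau_0[X])$. The three outcome probabilities are bounded below, and $(x,y)\mapsto(F(x),F(y))$ has a non-singular derivative. So $\Sigma$ is Lipschitz in $(u,v)$ and has eigenvalues in $[c,C]$. Thus $\langle\gamma,\gamma\rangle\asymp P|\gamma[X]|^2$. This controls $|\vartheta|^2$ by (A1), and then $\|f\|_2^2$ by (A4). This proves (i).

Write $E_Z$ for integration over the distribution of $Z$, and put
$$A(t)=E_Z\Big\{\int\Sigma_{11}(t,v,Z)g(t,v\mid Z)\,dv+\int\Sigma_{22}(u,t,Z)g(u,t\mid Z)\,du\Big\}.$$
Expanding the inner product gives the representation in (ii), with
$$A(t)\,\mathcal E\gamma(t)=\vartheta'A_0(t)+\int_{t+\eta}^bA_{12}(t,v)f(v)\,dv+\int_a^{t-\eta}A_{12}(u,t)f(u)\,du .$$
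Here $A_{12}=E_Z(\Sigma_{12}g)$, the function $A_0$ collects the terms in $Z$, and empty ranges contribute zero. The variance formula follows because the two integrals involve only times at distance at least $\eta$ from $t$.

By (A3) and (A4), $A$ is bounded below, and $A$, $A_0$ and $A_{12}$ are in $C^\alpha$ on their domains. Moving a limit of integration by $x$ changes an integral by at most $C|x|^{1/2}\|f\|_2$, and also by at most $C|x|\|f\|_\infty$. The first bound gives the stated property of $\mathcal E$. Since $\xi_i=\mathcal E\gamma_i^*$, the function $\xi_i$ is bounded, and the second bound puts it in $C^\alpha$.

For (iii), expand the conditional mean of $\nabla\ell_\delta(\tau[X])$ about $\tau_0$, where it vanishes. A second-order remainder gives the first formula, and the mean value theorem gives the second. The lower bound on $A_\tau$ follows from (A4), concavity, and the strict negativity of $\partial_x^2\ell_1$ and $\partial_y^2\ell_3$. ∎

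**Lemma 3**

*For the NPMLE, and for the spline estimator with $\nu\ge1/3$, $\|\hat\tau-\tau_0\|=O_p(h)$ and $P(\hat\tau\in\mathcal T)\to1$. This also holds when $\theta$ is fixed at $\theta_0$. When $\theta$ is free,*
$$I(\hat\theta-\theta_0)=\mathbb P_nl^*+\mathbb P_n\dot l(\hat\tau)\xi+o_p(n^{-1/2}).$$

*Proof.* Let $\tau_n=\tau_0$ for the NPMLE, and $\tau_n=(\theta_0,\sum\phi_0(t_j)B_j)$ for splines. Put
$$m_\tau=\log\big[\{1+e^{l(\tau)-l(\tau_n)}\}/2\big].$$
Concavity of the logarithm gives $\mathbb P_nm_{\hat\tau}\ge0$. The $m_\tau$ are uniformly bounded Lipschitz functions of $\tau[X]$. They therefore have bracketing entropy $O(1/\epsilon)$, and $Pm_\tau^2\le C\|\tau-\tau_n\|^2$. Writing $Pm_\tau$ as a difference of two Kullback–Leibler divergences between trinomial distributions, and using lemma 2(i), gives
$$Pm_\tau\le-c\|\tau-\tau_n\|^2+C\|\tau_n-\tau_0\|^2.$$
Lemma 3.4.2 and theorem 3.4.1 of VW now give the rate $h$. By monotonicity, $\hat\phi\to\phi_0$ in probability uniformly on $[a+\eta/3,b-\eta/3]$. So $\hat\tau\in\mathcal T$ with probability tending to one.

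The score for $\theta$ vanishes at $\hat\tau$, so $\mathbb P_n\dot l(\hat\tau)\gamma^*=-\mathbb P_n\dot l(\hat\tau)\xi$. The functions $\dot l(\tau)\gamma_i^*$, $\tau\in\mathcal T$, form a small and hence Donsker class. Finally, $P\dot l(\hat\tau)\gamma^*=-I(\hat\theta-\theta_0)+O_p(h^2)$ by Taylor expansion. These three facts give the expansion. ∎

**Lemma 4**

*For the NPMLE, with $\theta$ free or fixed at $\theta_0$, put $\Delta=\hat\phi-\phi_0$ and $R(t)=\mathbb P_n\dot l(\hat\tau)1_{[a,t)}$.*

*(i) $\Delta(t)\prec h+\{n\min(t-a,b-t)\}^{-1/2}$.*

*(ii) For intervals $J$, $\int_JdR\prec h|J|+(|J|/n)^{1/2}+n^{-1}$.*

*(iii) The level sets of $\hat\phi$ have length $O_\prec(h)$.*

*(iv) $R$ takes its minimum value $\lambda$ at every jump of $\hat\phi$, and $|\lambda|+|R(b)|\prec n^{-1}$.*

*Proof.* Suppose that $\Delta(t)=x>0$. Let $t_-$ be the left end of the level set containing $t$, and put $J=[t_-,t+\min(cx,b-t))$. For small $c$ we have $\Delta\ge x/2$ on $J$. Lowering $\hat\phi$ slightly on $J$ is feasible, so lemmas 1, 2(iii) and 3 give
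$$0\le\int_JdR\le-cx|J|+O_\prec\{h|J|+(|J|/n)^{1/2}+n^{-1}\}.$$
As $x\le2M$, it follows that $x\prec h+(n|J|)^{-1/2}$. Since $|J|\ge\min(cx,b-t)$, we obtain $x\prec h+\{n(b-t)\}^{-1/2}$. Negative deviations are symmetric. This proves (i).

Integrating (i) and using the same lemmas proves (ii). On the middle third of a level set longer than $h$, (i) gives $\Delta\prec h$. Since $\phi_0'\ge c$, this proves (iii).

We may lower $\hat\phi$ on any interval that starts at a jump, and raise it on any interval that ends at one. So $R$ is minimal at each jump. If the first level of $\hat\phi$ exceeds $-M$, it can be moved both ways, and $\lambda=0$. Otherwise its level set has length $O_\prec(1/n)$ by (i), and $\lambda\prec1/n$ by (ii). The last level set gives the same bound for $R(b)-\lambda$. ∎

**Lemma 5**

*Let $\nu>1/3$. Let $\check\phi$ and $\check\phi_K$ be the NPMLE and the spline estimator with $\theta$ fixed at $\theta_0$. Then*
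$$\|\check\phi_K-\check\phi\|_1\prec(nK)^{-1/4}+n^{-5/12}.$$

*Proof.* Let $t_j^\circ$ be the point of $[a+h,b-h]$ nearest to $t_j$. Put $\phi^\circ=\sum\check\phi(t_j^\circ)B_j$ and $D=\phi^\circ-\check\phi$. The spline $\phi^\circ$ is feasible, and $\|\phi^\circ-\phi_0\|_\infty\prec h$ by lemma 4(i).

On $[a+h,b-h]$ we have $D\prec h$, and monotonicity bounds the integral of $|D|$ there by $C/K$. At distance $x<h$ from the boundary, $D^2\prec\min\{1,(nx)^{-1}\}$. Using lemma 1 in the interior and Markov's inequality near the boundary,
$$\mathbb P_n\{D(U)^2+D(V)^2\}\prec h(K^{-1}+n^{-1/2}).$$

By lemma 4(iv), $\int\check\phi\,dR\prec1/n$. The measure $d\phi^\circ$ has mass at most $2M$ and is supported within $C/K$ of the jumps of $\check\phi$. Since $h/K=O\{(nK)^{-1/2}\}$, lemma 4(ii) and (iv) give
$$\int\phi^\circ\,dR=\phi^\circ(b)R(b)-\int R\,d\phi^\circ\prec(nK)^{-1/2}+n^{-1}.$$
Taylor expansion within $\mathcal T$, with $\theta_0$ suppressed, now yields
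$$0\le\mathbb P_n\{l(\check\phi)-l(\check\phi_K)\}\le\mathbb P_n\{l(\check\phi)-l(\phi^\circ)\}\prec(nK)^{-1/2}+n^{-5/6}.\tag{17}$$

Put $D_K=\check\phi_K-\check\phi$. The midpoint of $\check\phi$ and $\check\phi_K$ has likelihood at most that of $\check\phi$. Concavity of $\ell_2$, and strong concavity of $\ell_1$ and $\ell_3$ in their arguments, therefore give
$$\mathbb P_n\{1_{[\delta=1]}D_K(U)^2+1_{[\delta=3]}D_K(V)^2\}\le C\,\mathbb P_n\{l(\check\phi)-l(\check\phi_K)\}.$$
By the Cauchy–Schwarz inequality and (17),
$$\mathbb P_n\{1_{[\delta=1]}|D_K(U)|+1_{[\delta=3]}|D_K(V)|\}\prec(nK)^{-1/4}+n^{-5/12}.$$
Lemma 1 allows $\mathbb P_n$ to be replaced by $P$ at a cost of $O_\prec(n^{-1/2})$. By (A4), the resulting expectation is at least $c\|D_K\|_1$. ∎
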